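\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf Buffer occupancy in rate proportional FIFO networks with long-tailed inputs need not obey a power law}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study networks of FIFO servers with fixed loop-free routes, in which simultaneous arrivals share capacity in proportion to their rates. Sessions arrive as Poisson processes and have discrete Pareto durations with a common tail of order $x^{-(1+\beta)}$, $0<\beta<1$. Buffer tails in such systems are expected to decay with a knapsack exponent, which here would be a multiple of $\beta$. We construct a lightly loaded network with feedback, and an open set of capacities, rates and loads, on which this fails at one node. Throughout the set, the upper and lower exponents of the stationary buffer tail lie strictly between $\beta$ and $2\beta$. For almost every parameter in the set they coincide, and are given by an explicit formula in the Lyapunov exponent of a chaotic interval map. For a dense $G_\delta$ subset they differ, so the tail obeys no power law even on the logarithmic scale. For suitable $\beta$, the mean buffer content is finite on one dense subset and infinite on another.

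\medskip
\emph{Keywords:} Queueing networks; FIFO; Buffer asymptotics; Long-tailed distributions; Big jump principle; Lyapunov exponent.
\end{abstract}

\section{Introduction}

When session durations are long-tailed, buffers are dimensioned by the exponent with which the overflow probability decays. The standard way to find this exponent is to look for the cheapest collection of long sessions that causes an overflow while all other traffic flows at its mean rate. A session whose duration has tail $x^{-(1+\beta_n)}$ costs $\beta_n$. The answer therefore has the form $\sum_n J_n\beta_n$, where the integers $J_n$ solve a knapsack problem.

For a single buffer this is a theorem. It was proved for heterogeneous $M/G/\infty$ inputs by Likhanov and Mazumdar~\cite{LiMa} and Borst and Zwart~\cite{BZ}, and for on-off inputs by Zwart, Borst and Mandjes~\cite{ZBM}. Stationary tails caused by one big jump are known for monotone-separable networks~\cite{BF} and two-node fluid networks~\cite{FM}. Knapsack problems also govern transient overflows in single-class fluid networks~\cite{CBRZ} and robust delay stability under Max-Weight scheduling~\cite{ST}.

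Ozturk, Mazumdar and Likhanov~\cite{OML} took up the case of most interest for communication networks. In their model, sessions follow fixed routes through shared buffers, and the routes together may form cycles. Their main theorem asserts that every buffer has a power-law tail with a knapsack exponent, the constraint being computed from a fixed point for the scaled rates. One may question that particular constraint. The more basic question is whether \emph{any} knapsack problem gives the exponent, and indeed whether there is an exponent.

Ordinary fluctuations are known to matter at critical parameter values, where the long sessions leave a drift of exactly zero. Examples are the hybrid fluid model of Zwart, Borst and D\c{e}bicki~\cite{ZBD} and the half-loaded two-server queue of Blanchet and Murthy~\cite{BM}. These effects disappear under an arbitrarily small change of capacity. It is natural to expect that in networks, too, the knapsack form holds outside a negligible set of parameters.

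We show that this is false. For each $0<\beta<1$ we construct a FIFO network, with all $\beta_n=\beta$ and all utilizations below $4\%$, in which the knapsack form fails on an \emph{open} set of parameters. Almost everywhere on this set, one buffer has exponent
\[
\beta+\frac{\beta}{\chi-\beta/(1+\beta)}\ \in(\beta,2\beta),
\]
where $\chi$ is a normalized Lyapunov exponent. On a dense $G_\delta$ subset its tail has no exponent at all. To our knowledge, neither behavior has been found before in a network with regularly varying inputs.

The cause is the way a network drains. One long session can start a cascade of ever smaller bursts that travels around a cycle, and the cascade can amplify the fluctuations of the other traffic by a power of the session length. We show that such a cascade can be made to iterate a prescribed piecewise affine map. Several ingredients have precedents. Building bursts by holding traffic in FIFO queues goes back to instability examples such as~\cite{Bramson,Andrews}. Chaos in switched fluid systems appears in~\cite{CSR}, and computation by priority networks in~\cite{GK}. The instability of synchronized chaotic motions~\cite{FY} and the generic divergence of time averages~\cite{Takens} are familiar in dynamics.

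Section~\ref{secModel} describes the model and states the preliminary results. Section~\ref{secMain} contains the main theorem and its proof. Two examples are given in Section~\ref{secEx}, and Section~\ref{secConc} concludes. The preliminary results, including the construction of the network, are proved in the appendices.

\section{Model and Preliminaries}
\label{secModel}

We use the discrete-time model of~\cite{OML}. There are finitely many classes $n$. At each integer time a Poisson number of class $n$ sessions start, with mean $\lambda_n$. Each sends $r_n$ units of fluid per slot for $\tau$ slots. All these variables are independent, and the durations have a fixed law with
\begin{equation}\label{pareto}
\pr\{\tau=x\}\sim \alpha x^{-(2+\beta)},\qquad \alpha>0,\quad 0<\beta<1 .
\end{equation}
The load of class $n$ is $\rho_n=\lambda_nr_n\mean\tau$, and $X^n(s,t)$ is its input during $(s,t]$. Each class has a fixed route that visits no node twice. Node $k$ has capacity $C_k$ and an infinite buffer, and $\N_k$ is the set of classes using it. The parameter vector is $\theta=(C_k,r_n,\rho_n)_{k,n}$.

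Fluid is served in order of arrival, and fluid arriving in the same slot is served in proportion to the amounts that arrived. This is the sense in which we understand rate proportional sharing. It is the service order used in the proofs of~\cite{OML}, where a session waits for the buffer content it finds. The output of one slot reaches the next node in the following slot.

We spread arrivals evenly over each slot. The cumulative arrivals $A^n_k$, departures $D^n_k$ and workload $W^k$ then satisfy, for real $t$,
\begin{equation}\label{fifo}
\begin{gathered}
D_k(t)=\inf_{s\le t}\{A_k(s)+C_k(t-s)\},\qquad W^k_t=A_k(t)-D_k(t),\\
D^n_k(t+W^k_t/C_k)=A^n_k(t),
\end{gathered}
\end{equation}
where $A_k$ and $D_k$ are the sums over classes. A link delays fluid by at most $2$. We write $|W_t|$ for the total fluid in the network. Our networks satisfy
\begin{equation}\label{light}
\text{every route has at most $7$ nodes, and }\sum_{n\in\N_k}\rho_n<C_k/28\text{ for all }k .
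\end{equation}

The letters $K$ and $c$ denote positive constants whose values may change. They may depend on the network, on $\theta$ and on other fixed quantities, but not on the level $z$, a session length, a running index or the sample path. A flow has \emph{envelope} $(\bar\rho,b)$ on an interval if it brings at most $\bar\rho(t-s)+b$ in each subinterval $(s,t]$.

\begin{lem}\label{lip}
Suppose two inputs to a node satisfy $\sum_n\sup_{s\le t}|A^n(s)-\tilde A^n(s)|\le e$. Then, up to time $t$, the workloads differ by at most $2e$ and the outputs of each class by at most $3e$. Initial contents are allowed, and are described by continuing the arrival functions to the left of the time at which service starts.
\end{lem}

The next lemma is a transient form of the delay bound of Charny and Le Boudec~\cite{CLB}.

\begin{lem}\label{drain}
Consider a set of nodes that each class visits in at most one run, of at most $7$ consecutive nodes. On $[t_0,t_1]$ let the class $n$ flow into the set have envelope $(\bar\rho_n,b_n)$. Suppose that, for each node $k$ of the set, $\sum_{\N_k}\bar\rho_n\le C_k/14$, $\sum_{\N_k}b_n\le bC_k$, and the set holds at most $b_0C_k$ fluid of the classes $\N_k$ at $t_0$. Then for $t\in[t_0,t_1]$,
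\[
W^k_t\le 2C_k(b+b_0+2),\qquad\text{and}\qquad W^k_t\le 3C_k(b+2)\ \text{ if }\ t\ge t_0+112(b+b_0+2).
\]
If links have no delay, the terms $+2$ can be omitted.
\end{lem}

\begin{lem}\label{stat}
Under (\ref{light}), the network started empty at time $-T$ couples with a stationary regime as $T\to\infty$. The stationary law of $W^k_0$ is weakly continuous in $\theta$. Put
\[
\Delta_T=1+|W_0|+\max_n\sup_{0\le t\le T}|X^n(0,t)-\rho_nt| .
\]
For every $p\in(1,1+\beta)$ we have $\pr\{\Delta_T>y\}\le KTy^{-p}$ for $1\le y\le T$.
\end{lem}

\noindent{\bf Proofs.} See Appendix~\ref{appA}.

\medskip
We also use the following consequence of (\ref{pareto}): for $1\le y\le T$,
\begin{equation}\label{meet}
\mean\,\#\{\text{sessions longer than $y$ that meet }[0,T]\}\le KTy^{-1-\beta}.
\end{equation}

A \emph{layer} is a map $\Phi(x)=(Bx+b)^+$ of $\Real_+^R$, with the positive part taken in each coordinate. The entries of $B$ are its \emph{weights} and those of $b$ its \emph{biases}. The next result says that a draining network can apply any three layers in rotation. It is essential that the constants $c_0$ and $s_*$ do not depend on the layers. Subscripts of $\Phi$ and $s$ are read modulo $3$.

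\begin{prop}\label{machine}
There are absolute constants $c_0\ge1$ and $s_*\in(0,1/2)$ with the following property. Given layers $\Phi_0,\Phi_1,\Phi_2$, there are a network, a node $m$, two classes called the \emph{trigger} and the \emph{probe}, and an open set $U$ of parameters, none depending on the law of $\tau$, such that on $U$ condition (\ref{light}) holds, $r_n<\rho_n$ for all classes except the trigger, and:
\begin{enumerate}
\item[(i)] Each $\theta\in U$ determines numbers $s_0,s_1,s_2\in[s_*,1/2]$ and layers $\Phi^\theta_0,\Phi^\theta_1,\Phi^\theta_2$, whose coefficients, like the $s_i$, are continuous in $\theta$. They are the given layers at some $\theta^0\in U$, and zero weights remain zero. For each bias there is a fixed direction in parameter space along which that bias changes at a nonzero rate, while these rates, the other coefficients and the $s_i$ stay constant.

\item[(ii)] Fix $\theta\in U$ and add a trigger session on $(0,L]$ to the stationary input. There are deterministic times $L<T'_0<T'_1<\dots<K_0L$, with $K_0$ a constant, lengths $\ell_i$ with $\ell_0$ proportional to $L$ and $\ell_{i+1}=s_i\ell_i$, and random vectors $x_i\in\Real_+^R$ as follows. Let $\Delta\ge\Delta_{K_0L}$, the latter computed without the added session, and put $E_i=c_0^i\Delta$. Let $\omega_i$ be the last coordinate of $x_i$ if $i\equiv2 \pmod 3$, and $0$ otherwise. If $E_0\le c\ell_0$, then $|x_0|\le KE_0/\ell_0$. If $E_i\le c\ell_i$ and $x_0,\dots,x_i\in[0,4]^R$, then
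\begin{gather}
|x_{i+1}-\Phi^\theta_i(x_i)|\le KE_i/\ell_i,\qquad |W_{T'_i}|\le K\ell_i,\label{track}\\
\sup_{0\le t\le T'_{i+1}}W^m_t\le K\big(E_i+\max_{k\le i}\omega_k\ell_k\big),\qquad
\sup_{T'_i\le t\le T'_{i+1}}W^m_t\ge c\,\omega_i\ell_i-KE_i .\label{alarm}
\end{gather}

\item[(iii)] Suppose a probe session of length $y$ is also added, inside a certain deterministic subinterval of $(0,K_0L)$ whose length is proportional to $L$. Then (ii) holds with the same $\Delta$, except that in the step from $x_5$ to $x_6$ the first bias is increased by $c'y/L$, for a constant $c'>0$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} See Appendix~\ref{appB}.

\section{Main Result and Proofs}
\label{secMain}

Define the lower and upper exponents of node $m$ by
\[
\kappa_-=\liminf_{z\to\infty}\frac{-\log\pr\{W^m_0>z\}}{\log z},\qquad
\kappa_+=\limsup_{z\to\infty}\frac{-\log\pr\{W^m_0>z\}}{\log z}.
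\]
Put $\nu=\beta/(1+\beta)$ and $q=(s_0s_1s_2)^2$. We call the step from $x_i$ to $x_{i+1}$ a \emph{round}, and six rounds a \emph{cycle}.

The idea is as follows. After a trigger session of length $L$, cycle $j$ takes place on the scale $Lq^j$. We let the network compute two copies of an orbit of an expanding map, and let node $m$ fill when they disagree. The copies take turns in the \emph{same} nodes. In the absence of fluctuations they therefore agree for every $\theta$, which is why the result holds on an open set. The other sessions supply fluctuations of relative size $L^{-\nu}$. These separate the copies after a number of cycles that is set by the expansion along the orbit.

\subsubsection*{The layers}

Let $\gamma=(c_0/s_*)^6$, so that $\gamma\ge c_0^6/q$. Choose a multiple $\Lambda$ of $6$ with
\begin{equation}\label{Lam}
\big(\Lambda/(2\gamma)\big)^{\beta^2/64}>162\,\gamma^2 .
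\end{equation}
Let $F$ be the continuous function on $[0,2]$ that equals $1.5$ on $[0,1/2]$, is affine on $[1/2,1]$ with $F(1)=1.1$, and on $[1,2]$ alternately rises to $1.9$ with slope $\Lambda$ and falls to $1.1$ with slope $-2\Lambda$. Write $F(u)=1.5+\sum_{l\ge0}k_l(u-a_l)^+$ with $a_0=1/2$, and put $w=1/(100\Lambda)$. Apply Proposition~\ref{machine} to the layers
\[
\begin{array}{lllll}
\Phi_0:& u_l=(u-a_l)^+,& v'=v,& e'=(1-2e)^+,& g_\pm=(\pm(u-v)-5e)^+,\\[1mm]
\Phi_1:& u''=(1.5+\sum_lk_lu_l)^+,& v''=v',& e''=e',& \omega=(g_++g_--w)^+,\\[1mm]
\Phi_2:& u=v'',& v=u'',& e=e''.&
\end{array}
\]
Here $u$ is a first coordinate, $\omega$ is a last coordinate, and unused coordinates are set to zero.

Since zero weights remain zero, three rounds send $(u,v)$ to $(\Gamma(v),\tilde F(u))$ for some maps $\Gamma$ and $\tilde F$ depending on $\theta$. Let $f=\Gamma\circ\tilde F$. For \emph{every} $\theta\in U$, a cycle acts by
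\[
(u,\Gamma(v))\mapsto\big(f(u),f(\Gamma(v))\big).
\]
We shrink $U$ around $\theta^0$ whenever needed. Then $\Gamma$ is within $w/10$ of the identity on $[0,2]$, and $f$ has these properties.
\begin{itemize}
\item It is constant on $[0,1/4]$ and maps $[0,2]$ into $[1.09,1.91]$.
\item On $I=[1.05,1.95]$ it is piecewise affine, with slopes within $1\%$ of $\Lambda$ or $-2\Lambda$.
\item Each \emph{lap}, that is, each interval between consecutive corners in $I$, has length at least $1/(3\Lambda)$, and its image contains $[1.15,1.85]$.
\end{itemize}
For $j\ge1$ let $\xi_j=f^j(0)$, and let $d_j$ be the minimum of $w$ and the distances of $\xi_1,\dots,\xi_j$ from the corners of $f$. Call $\theta$ \emph{regular} if $d_j=e^{-o(j)}$. For regular $\theta$ define
\[
\Lambda_j=\prod_{i=1}^{j-1}|f'(\xi_i)|,\qquad \chi_j=\frac{\log\Lambda_j}{j\log(1/q)} .
\]

\begin{thm}\label{main}
Assume (\ref{pareto}). The network above has loop-free routes and, on a nonempty open set $U$ of parameters, satisfies (\ref{light}) and the following.
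\begin{enumerate}
\item[(a)] For every $\theta\in U$, $\ \beta<\kappa_-\le\kappa_+<2\beta$.
\item[(b)] For regular $\theta\in U$, $\kappa_-$ and $\kappa_+$ are the lower and upper limits of $\beta+\beta/(\chi_j-\nu)$. Lebesgue almost every $\theta\in U$ is regular and has a limit $\chi=\lim_j\chi_j$. For such $\theta$,
\[
\pr\{W^m_0>z\}=z^{-\beta-\beta/(\chi-\nu)+o(1)} .
\]
\item[(c)] There are $\kappa_1<\kappa_2$ such that, for each $\kappa\in[\kappa_1,\kappa_2]$, the parameters with $\kappa_-=\kappa_+=\kappa$ are dense in $U$.
\item[(d)] On a dense $G_\delta$ subset of $U$, $\ \kappa_-\le\kappa_1<\kappa_2\le\kappa_+$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
Add a trigger session of length $L$ and put $\eps=\Delta/L$. Let $y_j$ and $y'_j$ be the values of $u$ and $\Gamma(v)$ in $x_{6j}$. As long as $\eps\gamma^j\le c$, induction on (\ref{track}) keeps the states in $[0,4]^R$. Since $f$ is constant near $0$, it also gives
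\begin{equation}\label{pseudo}
|y_1-\xi_1|\le K\eps,\qquad |y_{j+1}-f(y_j)|\le K\eps\gamma^j,\qquad\text{and the same for }y'.
\end{equation}
The coordinate $e$ is within $w/100$ of $0$ in $x_{6j}$, and close to $1$ in $x_{6j+3}$. Its errors do not accumulate, because $(1-2e)^+$ vanishes near $e=1$. Consequently:
\begin{itemize}
\item $\omega_i\ell_i\le KE_i$ for $i=6j+5$, and also for $i=6j+2$ if $|y_j-y'_j|\le w/2$;
\item $\omega_{6j+2}\ge w/2$ if $|y_j-y'_j|\ge2w$.
\end{itemize}

We treat two cases together. In the \emph{general case}, $\theta$ is arbitrary, $M_j=(3\Lambda)^j$ and $\delta_j=c/M_j$. In the \emph{regular case}, $M_j=\Lambda_j$ and $\delta_j=cd_j/M_j$. Here $c$ is small. If $\eps\le\delta_j$, then (\ref{pseudo}) and $\sum_i\gamma^i/M_i<\infty$ give
\begin{equation}\label{close}
|y_i-\xi_i|,\ |y'_i-\xi_i|\le K\eps M_i\le w/4\qquad(1\le i\le j).
\end{equation}
In the regular case this follows by induction, because $K\eps M_i<d_j$ prevents a corner from being crossed. By (\ref{track}) and (\ref{alarm}),
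\begin{equation}\label{silent}
\Delta\le\delta_jL\quad\Longrightarrow\quad \sup_{0\le t\le T'_{6j}}W^m_t\le Kc_0^{6j}\Delta\quad\text{and}\quad |W_{T'_{6j}}|\le KLq^j .
\end{equation}

Put $z_j=q^jM_j^{1/\nu}$. We claim that
\begin{equation}\label{two}
162^{-h}e^{-o(j)}\ \le\ \frac{\pr\{W^m_0>z_j\}}{z_j^{-\beta}q^{(1+\beta)j}}\ \le\ e^{o(j)},
\end{equation}
where $h=j$ in the general case and $h=o(j)$ in the regular case. Note that $z_j\ge c(\Lambda/(2\gamma))^j$, so (\ref{Lam}) gives
\begin{equation}\label{small}
\gamma^{2j}\le Kz_j^{\beta^2/64}.
\end{equation}
Below, $p<1+\beta$ is close to $1+\beta$ and $j$ is large.

\medskip
\noindent{\it\underline{Upper bound:}}
Write $z=z_j$, $T=z^{1+\beta/32}$ and $\bar z=z^{1-\beta/8}$. For a small constant $\eta>0$, let $\mathcal G$ be the event that
\begin{itemize}
\item $|W_{-T}|\le\eta T$;
\item among the sessions meeting $[-T,0]$, at most one is longer than $\bar z$ and none is longer than $\eta T$;
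\item the class $n$ sessions of length at most $\bar z$ have envelope $(\rho_n,\eta z)$ on $[-T,0]$, for every $n$.
\end{itemize}
By Lemma~\ref{stat} and (\ref{meet}), one of the first two conditions fails with probability at most $KT^{1-p}+K(T\bar z^{-1-\beta})^2$. For the third, count the volume of each session at its start. This gives compound Poisson sums with jumps at most $K\bar z$ and variance at most $KT\bar z^{1-\beta}\le Kz^{2-\beta/2}$. By Bernstein's inequality and a union bound, the probability that one of them exceeds its mean by $\eta z/3$ is smaller than any power of $z$. The same holds for the probability that the unsent volume exceeds $\eta z/3$ in some slot, since that volume is at most $K\bar z$ times a Poisson variable. Hence
\[
\pr(\mathcal G^c)\le Kz^{-\beta-\beta^2/64}.
\]

Work on $\mathcal G$. If there is no long session, or if it is not of the trigger class, the inputs have envelopes $(2\rho_n,\eta z)$ because $r_n<\rho_n$. Lemma~\ref{drain} then gives $W^m_0\le z$. A trigger session of length $L\le cz$ adds a burst of at most $Kcz$, with the same conclusion for small $c$.

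Now let there be a trigger session of length $L>cz$, and apply Lemma~\ref{drain} before, during and after it. If it starts before $-T/2$, the content at its end is at most $K\eta T$, and $W_0^m\le z$. Otherwise the content is at most $K\eta z$ at its start and $KL$ at its end, and $W^m\le z$ after a further time $KL$. So $W^m_0>z$ requires a trigger session of length $L\in[cz,T]$ that starts in $[-K_1L,0]$, for a constant $K_1\ge2K_0$.

The Mecke formula~\cite{LP} expresses an expected sum over Poisson points by adding a point to an independent copy of the process. With stationarity it gives
\begin{equation}\label{mecke}
\pr\{W^m_0>z,\ \mathcal G\}\le K\sum_{cz\le L\le T}\pr\{\tau=L\}\,\mean\Theta_L ,
\end{equation}
where $\Theta_L$ counts the integers $t\in[0,K_1L]$ with $W^m_t>z$ when a trigger session is added on $(0,L]$. Take $\Delta=\Delta_{K_1L}$. The event $\Delta>\bar z$ has probability at most $KT\bar z^{-p}\le Kz^{-\beta/2}$, so it contributes at most $Kz^{-3\beta/2}$ to (\ref{mecke}).

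If $\Delta\le\bar z$, let $J$ be the largest $i\le j$ with $\Delta\le\delta_iL$. It exists because $\Delta/L\le Kz^{-\beta/8}$. By (\ref{silent}) and (\ref{small}), $W^m\le z$ up to time $T'_{6J}$. By Lemma~\ref{drain}, the workloads stay below $KLq^J$ after that time, and are below $K\Delta<z$ once a further time $KLq^J$ has passed. Therefore
\[
\Theta_L\le KLq^J\,\mathbf 1\{KLq^J>z\}.
\]
For $i<j$, Lemma~\ref{stat} gives $\pr\{J=i\}\le KL^{1-p}\delta_{i+1}^{-p}$. Summing over $L>zq^{-i}/K$, we bound the remaining part of (\ref{mecke}) by
\[
Kz^{-\beta}q^{(1+\beta)j}+e^{o(j)}z^{-\beta}\sum_{i<j}q^{(1+\beta)i}(zq^{-i})^{1-p}M_i^p .
\]
Successive terms of the sum grow by a factor of at least $0.9\Lambda q^3\ge2$. Since $zq^{-j}=M_j^{1/\nu}$, the sum is at most $q^{(1+\beta)j}M_j^{p-(p-1)/\nu}$. The last exponent tends to $0$ as $p\uparrow1+\beta$. By (\ref{small}), the two discarded terms are at most $Kz^{-\beta}q^{(1+\beta)j}$. This proves the upper bound in (\ref{two}).

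\medskip
\noindent{\it\underline{Lower bound:}}
We separate the two copies with a probe session. Some care is needed because $f$ folds. In the general case put $k=1$, $\delta=(\Lambda/3)^{-j}$, $h=j$ and $\Lambda_1=1$. In the regular case put $k=j$ and $\delta=\delta_j$, and let $h$ be the least integer with $(\Lambda/3)^h\delta\Lambda_k\ge1$; then $h=o(j)$. In both cases
\begin{equation}\label{both}
1\le(\Lambda/3)^h\delta\Lambda_k\le\Lambda,\qquad 9^h/\delta=M_je^{o(j)},\qquad k+h=j+o(j).
\end{equation}
Add a trigger session of length $L$ and a probe session with $\zeta=c'y/L\in[\delta,2\delta]$. Suppose that $\eps\le c_1 9^{-h}\delta$, where $c_1$ is a small constant. As in (\ref{close}),
\[
|y_k-(\xi_k\pm\Lambda_k\zeta)|\le K\eps\Lambda_k,\qquad |y'_k-\xi_k|\le K\eps\Lambda_k,
\]
with a sign that does not depend on $\zeta$. During the next $h$ cycles, $y$ and $y'$ stay within $K\eps\Lambda_k(3\Lambda)^h\le Kc_1\Lambda<w$ of the exact orbits of these two points.

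Follow the interval $\xi_k\pm\Lambda_k[\delta,2\delta]$ under $f$. While it contains no lap, it contains at most one corner. Keep the longer side of that corner; the image is at least $\Lambda/3$ times as long as the interval was. By (\ref{both}), after some $i\le h$ steps we reach an interval that contains a lap. It is the affine image of a subinterval of $[\delta,2\delta]$ of length at least $2^{-h}\delta$. One of its two outer quarters lies at distance at least $1/(12\Lambda)>8w$ from $\xi_{k+i}$.

Thus there is a deterministic interval of values of $\zeta$, of length at least $2^{-h}\delta/4$, for which $|y_{k+i}-y'_{k+i}|\ge2w$. For these values, (\ref{alarm}) shows that $W^m$ reaches $cLq^{k+h}$. A workload falls at a bounded rate. So, with a smaller $c$, $W^m$ exceeds $cLq^{k+h}$ during at least $cLq^{k+h}$ slots of $[0,K_1L]$.

Take $L\in[L_0,2L_0]$ with $L_0=K_2(9^h/\delta)^{p/(p-1)}$. If the constant $K_2$ is large, Lemma~\ref{stat} and (\ref{meet}) show that the following holds with probability at least $1/2$: we have $\eps\le c_19^{-h}\delta$, and no other session of length at least $\delta L_0/c'$ starts within $2K_1L_0$ of the trigger. In any input, at most one trigger--probe pair with its trigger starting in $[-2K_1L_0,0]$ meets the second requirement. We may therefore bound a probability from below by the expected number of such pairs.

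There are at least $cL_0$ starting times for the probe. By (\ref{pareto}), its admissible lengths have probability at least $c2^{-h}(\delta L_0)^{-1-\beta}$; note that $2^{-h}\delta L_0\to\infty$. The Mecke formula for pairs now gives
\[
\pr\{W^m_0>cL_0q^{k+h}\}\ \ge\ c\,L_0^{-1-\beta}\cdot L_0q^{k+h}\cdot L_0\,2^{-h}(\delta L_0)^{-1-\beta}.
\]
Since $p/(p-1)>1/\nu$, the level on the left exceeds $z_j$ for large $j$. Let $p\uparrow1+\beta$, and use (\ref{both}), $\beta/\nu=1+\beta$ and $2\cdot9^{1+\beta}\le162$. The lower bound in (\ref{two}) follows.

\medskip
\noindent{\it\underline{The exponents:}}
The ratios $z_{j+1}/z_j$ are bounded, so $\kappa_\pm$ can be computed along $z_j$. In the general case, (\ref{two}) gives $\kappa_->\beta$ and
\[
\kappa_+\le\beta+\frac{\log(162/q^2)}{\log(3\Lambda q)}<2\beta
\]
by (\ref{Lam}). This is (a). In the regular case $\log z_j=j\log(1/q)(\chi_j/\nu-1)$, and (\ref{two}) gives the first statement of (b).

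To vary $\theta$, use the two directions of Proposition~\ref{machine}(i) that belong to the biases of $u_0$ and $u''$. Each plane parallel to them is a union of parallel lines on which the two changes cancel for $u\in I$. Along such a line, $q$ and $f|_I$ are constant, while $\xi_1=f(0)$ moves at a constant nonzero speed.

The theorem of Lasota and Yorke~\cite{LY} applies to a piecewise $C^2$ map of an interval with $\inf|f'|>1$. It says that the densities of the Ces\`aro averages of the images of normalized Lebesgue measure converge in $L^1$ to an invariant density of bounded variation. Let $\pi$ be the resulting measure for $f|_I$. Let $S$ be the set of starting points in $I$ for which regularity or convergence of $\chi_j$ fails. Both $\log|f'|$ and the logarithm of the distance to the corners are $\pi$-integrable, so $\pi(S)=0$ by the ergodic theorem. Up to a countable set $f^{-1}S=S$, so $\pi(S)$ is also the normalized Lebesgue measure of $S$. Fubini's theorem completes (b).

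For (c), fix a rising lap and a falling lap inside $[1.2,1.8]$, with absolute slopes $\Lambda'<\Lambda''$. The image of each contains both. Hence every sequence of these two laps is the itinerary of some point. Its orbit stays in $[1.2,1.8]$, and so stays away from the corners, whose images lie outside $(1.15,1.85)$. By the growth argument above, every interval of values of $\xi_1$ has a subinterval that an iterate of $f$ maps affinely onto $[1.15,1.85]$. Thus, arbitrarily near any $\theta$ and on its line, there is a regular parameter whose orbit eventually follows any prescribed itinerary. Prescribing the frequencies of the two laps gives any $\chi$ between $\log\Lambda'/\log(1/q)$ and $\log\Lambda''/\log(1/q)$. After shrinking $U$, these ranges all contain a fixed interval $[\chi',\chi'']$ with $\chi'<\chi''$. So (c) holds with
\begin{equation}\label{k12}
\kappa_1=\beta+\beta/(\chi''-\nu),\qquad \kappa_2=\beta+\beta/(\chi'-\nu).
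\end{equation}

Finally, by Lemma~\ref{stat}, $\pr\{W^m_0>z\}$ is lower semicontinuous in $\theta$ and $\pr\{W^m_0\ge z\}$ is upper semicontinuous. For each integer $N\ge1$, the sets
\[
\bigcup_{z>N}\big\{\theta:\pr\{W^m_0>z\}>z^{-\kappa_1-1/N}\big\},\qquad
\bigcup_{z>N}\big\{\theta:\pr\{W^m_0\ge z\}<z^{-\kappa_2+1/N}\big\}
\]
are therefore open. They are dense by (c). Baire's theorem gives (d). \qed

\begin{rem}
With a common $\beta$, every knapsack exponent is a multiple of $\beta$. Part (a) therefore contradicts Theorem 3.1 of~\cite{OML} for the service order (\ref{fifo}), and no change in the knapsack constraint can restore it. The step that fails is the replacement of the short sessions by their means. This is accurate for any fixed number of rounds, but the overflow occurs after a number of rounds of order $\log z$.
\end{rem}

\begin{rem}
By (b), the set in (d) has measure zero. An exponent thus exists for typical parameters in the sense of measure, and fails to exist for typical parameters in the sense of category.
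\end{rem}

The irregularity can be seen already in the first moment.

\begin{cor}
There are a network, a node $m$, a nonempty open set $U$ satisfying (\ref{light}), and a nonempty open interval of values of $\beta$ in $(1/2,1)$, for which $\mean W^m_0$ is finite on a dense subset of $U$ and infinite on a dense $G_\delta$ subset.
\end{cor}

\noindent{\bf Proof.}
Choose $\Lambda$ to satisfy (\ref{Lam}) for $\beta=1/2$. The same network, $U$, $\chi'$ and $\chi''$ then serve for all $\beta\in[1/2,1)$. By (\ref{k12}), $(\kappa_1+\kappa_2)/2$ is continuous in $\beta$ and exceeds $1$ when $\beta$ is near $1$. By (a), it is below $1$ at $\beta=1/2$. Hence $\kappa_1<1<\kappa_2$ on an interval of values of $\beta$. Apply (c) with $\kappa=\kappa_2$, and (d). \qed

\section{Examples}
\label{secEx}

We illustrate Theorem~\ref{main}(b) with two itineraries in the laps of absolute slopes $\Lambda'$ and $\Lambda''$. By the proof of (c), each occurs at a dense set of regular parameters. Write
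\[
\kappa(a)=\beta+\frac{\beta\log(1/q)}{\log a-\nu\log(1/q)} .
\]

{\it Example 1:} Suppose the orbit $\xi_j$ lands on the fixed point of the rising lap. Then $\pr\{W^m_0>z\}=z^{-\kappa(\Lambda')+o(1)}$. The trigger sessions that attain this order in the lower bound have length $z^{\chi/(\chi-\nu)+o(1)}$, where $\chi=\log\Lambda'/\log(1/q)$. They are longer than the overflow they cause by a power of $z$.

\medskip
{\it Example 2:} Suppose the orbit eventually alternates between the two laps in blocks of lengths $1!,2!,3!,\dots$. Then $\kappa_-=\kappa(\Lambda'')$ and $\kappa_+=\kappa(\Lambda')$. The ratio $-\log\pr\{W^m_0>z\}/\log z$ oscillates between these two values forever.

\section{Conclusion}
\label{secConc}

Pareto session lengths, loop-free routes and low utilization do not force the buffers of a FIFO network to have knapsack exponents, or even power-law tails. The failure persists under small changes of all capacities, rates and loads. Any general theory of buffer tails in networks with feedback must therefore control how fluctuations grow while the network drains.

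Our network is large, the set $U$ is small, and we have treated only the infinite-variance range $0<\beta<1$. It would be useful to know the smallest network in which the effect occurs, and which conditions on the routes exclude it.

\appendix

\section{Proofs of Lemmas \ref{lip}--\ref{stat}}
\label{appA}

{\bf Proof of Lemma~\ref{lip}.}
By (\ref{fifo}), the total outputs differ by at most $e$, and hence the workloads by at most $2e$. If service starts at $t_0$ with an initial content, the infimum runs over $s\in[t_0,t]$ and includes the extra term $C(t-t_0)$, which does not affect this. Choose $s,\tilde s\le t$ with $A(s)=D(t)$ and $\tilde A(\tilde s)=\tilde D(t)$. Then $D^n(t)=A^n(s)$ and $\tilde D^n(t)=\tilde A^n(\tilde s)$. The claim follows from $|A^n(s)-A^n(\tilde s)|\le|A(s)-A(\tilde s)|\le2e$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{drain}.}
Regard the initial fluid as entering at $t_0$, and let $V(t)$ be the age of the oldest fluid in the set at time $t$. Then
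\[
W^k_t/C_k\le V(t)/14+b+b_0,
\]
and $b_0$ can be dropped once $t-V(t)>t_0$. The oldest fluid has waited in at most seven nodes and seven links, so
\[
V(t)\le\tfrac12\sup_{t-V(t)\le s\le t}V(s)+7(b+b_0+2).
\]
Hence $V\le v_0=14(b+b_0+2)$, which gives the first bound. If $V\le v$ from time $t'\ge t_0$ on, then $V\le v/2+7(b+2)$ after time $t'+2v$. This is at most $3v/4$ while $v\ge28(b+2)$. Iterating, $V\le28(b+2)$ after $t_0+8v_0$, which gives the second bound. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{stat}.}
The input $X^n(0,t)$ differs from the volume of the sessions started in $[0,t)$ by at most the unsent volumes at times $0$ and $t$. Define $\eta>0$ by $(1-\eta)(1+\beta)=p$. By (\ref{meet}) and a Poisson tail bound, outside an event of probability $KTy^{-p}$ no session longer than $y^{1-\eta}$ meets $[0,T]$, and at most $y^\eta$ sessions are active in any slot. The unsent volume is then at most $Ky$. The started volumes are sums of i.i.d.\ variables with finite $p$th moment. For independent centered variables and $1<p<2$, we have $\mean|\sum Y_i|^p\le2\sum\mean|Y_i|^p$~\cite{vBE}. With Doob's inequality this proves the bound for the last term of $\Delta_T$.

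Call the past \emph{$T$-calm} if, for every $i\ge0$, the inputs have envelopes $(2\rho_n,c2^iT)$ on $[-2^iT,0]$. By the bound just proved, this has probability at least $1-KT^{1-p}$. Take $c$ small and $T$ large, and apply Lemma~\ref{drain} to successive dyadic blocks. Each block is long enough for the second bound of that lemma to hold at its end. So calmness implies $|W_0|\le T$, whenever the empty network was started.

Calmness, and the absence of active sessions on $[0,KT]$, are decreasing events of positive probability. Decreasing events of a Poisson process are positively correlated~\cite{LP}, so they occur together with positive probability. For large $K$ they then empty the network at time $KT$, by the bound on $V$ above. By ergodicity, shifts of this event occur infinitely often in the past. This proves the coupling. It also gives $\pr\{|W_0|>y\}\le Ky^{1-p}\le KTy^{-p}$ for $y\le T$.

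For continuity, apply the emptying argument to an input with slightly larger $\lambda_n$ and $r_n$, and obtain the inputs for all nearby parameters from it by thinning. These networks have a common emptying time. After it, $W_0$ is a continuous function of the capacities and of the inputs in finitely many slots. \qed

\section{Proof of Proposition \ref{machine}}
\label{appB}

In the \emph{fluid network}, each class sends at the constant rate $\rho_n$, apart from added sessions, and links have no delay. We exhibit solutions of its equations and then compare the actual network with them; no uniqueness is needed. Classes that have followed the same route from their source flow in the proportion of their loads. A \emph{stream} of such classes can therefore be split in any ratio. Fluid for which no further route is specified leaves the network.

Auxiliary notation is local to this appendix. The symbol $O(\cdot)$ hides \emph{absolute} constants only, whereas $K$ may depend on the layers. We fix a small absolute constant $d$, and then a much smaller absolute constant $\eps$. The network has three \emph{stages}, indexed modulo $3$.

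\subsection{The clock}

A \emph{clock stream} has load $\eps^2$. It carries a \emph{pulse} $(T,\ell)$ if its rate is at most $2\eps$ before $T$, is $1$ on $(T,T+\ell)$, and is $\eps^2$ afterwards, during the period under consideration. By scaling, take $T=0$ and $\ell=1$.

A \emph{collector} is a node of capacity $C$ fed by a fraction $a$ of the clock stream and by a fresh stream of load $\varphi$. Let $t'=(a+\varphi)/C>1$, and let $u=(a\eps^2+\varphi)/C$ be its utilization, which will be small. The fluid arriving during the pulse is served on $(0,t')$. The node empties at the time $t''$ given by $t''-t'=u(t''-1)$. The fresh stream leaves at rate
\[
\varphi/t'\ \text{ on }(0,t'),\qquad \varphi/u\ \text{ on }(t',t''),\qquad \varphi\ \text{ otherwise}.
\]
Conversely, any $\varphi>0$ and $1<t'<t''$ with $u>\eps^2t'$ are obtained by taking $C=\varphi(1-\eps^2)/(u-\eps^2t')$ and $a=Ct'-\varphi$.

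Each stage turns a pulse into a pulse of a new clock stream, which feeds the next stage. It uses five nodes $G,N,G',Q,Z$.
\begin{itemize}
\item $G$ is a collector with $a=0.99$, $\varphi=9a\eps^2$ and $t'=t_1=1.1$. Thus $C_G=0.9+O(\eps^2)$, and $G$ empties at $t_3=t_1+g$ with $g=O(\eps^2)$. Its fresh stream goes to $Q$, and has rate $0.9C_G$ on $(t_1,t_3)$.
\item The clock part leaves $G$ at rate $0.9$ on $(0,t_1)$ and $C_G/10$ on $(t_1,t_3)$. It goes through $N$ to $Q$. The capacity $C_N=0.9-O(\eps^2)$ is chosen so that $N$ empties at $t_2=t_1+0.9g$.
\item The new clock stream is the fresh stream of a collector $G'$ with $u=\eps$ and $t''=t_6$, where $t_6=t_1+O(\eps^2)$ is defined below. It leaves $G'$ at rate at most $\eps$, and exactly $\eps$ on $(t_1,t_6)$. It then passes through $Q$ and $Z$.
\item $Q$ has capacity $1.5$. Its input rate is below $1$ before $t_1$, is $1.71+O(\eps)$ on $(t_1,t_2)$, is $0.9+O(\eps)$ on $(t_2,t_3)$, and then is $\eps+9.9\eps^2$. Its workload at $t_3$ is $(0.129+O(\eps))g>0$. Let $t_4$ be the departure time of the fluid arriving at $t_3$, and let $t_5$ be the emptying time. The new stream leaves $Q$ at rate at most $2\eps$ before $t_4$, and $1.5-O(\eps)$ on $(t_4,t_5)$. Put $t_6=t_5+(t_5-t_4)/4$.
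\item $Z$ has capacity $1$. It is busy from $t_4$ until a time $t_7>t_6$.
\end{itemize}
The output of $Z$ is therefore a pulse $(t_4,s)$ with $s=t_7-t_4=O(\eps^2)$.

In stage $2$, insert a node $Y$ of capacity $3$ between $Q$ and $Z$. The trigger class uses only $Y$, and has load $\eps^2$ and session rate $4$. In the operation just described, $Y$ stays empty. A trigger session on $(0,L]$ overloads it. While serving the fluid that arrived after $L$, node $Y$ releases the clock stream at rate $3/2$ until it empties. So $Z$ emits a pulse $(T_0,\ell_0)$ into stage $0$, with $T_0>L$ and both numbers proportional to $L$.

Pulse $i$ then drives stage $i$, and
\[
T_{i+1}=T_i+t_4\ell_i,\qquad \ell_{i+1}=s\ell_i .
\]
The clock nodes of stage $i$ are empty from $T_{i+1}+\ell_{i+1}<T_{i+2}$ until $T_{i+3}$. The order of events rests on strict inequalities. It therefore persists for nearby parameters, with ratios $s_0,s_1,s_2\ge s_*:=s/2$ that depend continuously on them. The output of $Z$ still has a constant rate during its pulse, namely $C_Z$, and its mean rate afterwards.

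\subsection{Registers and amplifiers}

Rates in this part are measured in a unit chosen last, so small that the next two collectors need less than $0.005$ of the clock stream. Nothing in this part sends fluid to the clock.

Each stage has a \emph{power} collector with $(t',t'')=(1.099,\,1.099+d)$, and a \emph{latch} collector with $(t',t'')=(1.099+d/2,\,1.099+3d/2)$. We call these intervals the power pulse and the latch pulse. Let $T'_i$ be the start of the power pulse of round $i$, and put $T''_i=T'_i+0.0005\ell_i<T_{i+1}$. A \emph{power class of strength $a$} is a fresh class of the power collector that leaves it at rate $a$ during the power pulse. Its load, and its rate at other times, are $O(d)a$.

Each stage has $R$ nodes of capacity $H=10R$, called \emph{registers}. Write the layer of stage $i$ as $(Bx+b)^+$. Register $k$ of that stage receives:
\begin{itemize}
\item power classes of stage $i$ with total strength $2H$, among them a \emph{read class} of strength $1$ for each $l$ with $B_{lk}\ne0$;
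\item a \emph{latch class} of load $\varphi\in(0,H/50)$, which is a fresh class of the latch collector of stage $i-1$;
\item a \emph{private class} of load $H/50-\varphi$, which enters the network here;
\item the \emph{signals} from stage $i-1$, defined next.
\end{itemize}
For each register, a further class of load $H/50-\varphi$ uses only the latch collector of stage $i-1$. The total fresh load of that collector thus does not depend on $\varphi$.

For each $B_{lk}\neq0$ there is a nonempty chain of \emph{cells}. A cell consists of two nodes of capacity $1$, each fed by its own power class of strength $20$. The flow entering the cell passes through both nodes in turn and leaves the network. The two power classes, after their own nodes, form the flow entering the next cell. The read class enters the first cell after leaving register $k$. A chosen fraction of each of the two classes leaving the last cell is the signal to register $l$ of stage $i+1$. The signals to a register have total rate at most $2R=H/5$ at all times, in the actual network as well.

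Node $m$ has capacity $3H/2$. It receives the latch class and the private class leaving the last register of stage $2$, and a stage $2$ power class of strength $H$. The probe is the private class of the first register of stage $0$. For all classes except the trigger, set $r_n=\rho_n/2$.

No route repeats a node. The longest is $G',Q,Y,Z$ in stage $2$ followed by $G,N,Q$ in stage $0$. All utilizations are at most $1/50+O(d)$, so (\ref{light}) holds.

\subsection{The ideal round}

Let $\mu>0$ be small. In the actual network, define $x_i$ as the vector of workloads of the registers of stage $i$ at time $T'_i$, divided by $\mu\ell_i$.

The \emph{ideal round} from $x\in[0,4]^R$ is the following fluid solution on $[T'_i,T'_{i+1}]$. Register $k$ of stage $i$ starts with $\mu\ell_ix_k$ fluid, mixed in the proportions of its input rates just before $T'_i$. The signals to these registers flow at their mean rates. The cells of stage $i$ and the registers of stage $i+1$ start empty, and so does $m$ if $i\equiv2$. Take $\ell_i=1$, and measure time and cumulative flows from $T'_i$.

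Say that a flow has \emph{offset} $o$ if its cumulative value is $at+o$ for $K\mu\le t\le d$, where $a\le2$ does not depend on $x$. A read class has a share $\pi^-=O(d)/H$ of the initial content of its register, and a share $\pi^+\ge1/(3H)$ of the input during the power pulse. It therefore leaves the register with offset $(\pi^--\pi^+)\mu x_k$, and $\pi^-\ne\pi^+$.

A cell node is busy from time $0$, because of its power class. Suppose its other input is $at+o$. Then the fluid arriving at $t$ leaves at $(a+20)t+o$. With $\psi=20/(a+20)\ge10/11$, the power class leaves with offset $-\psi o$ and the other flow with offset $\psi o$. So a cell multiplies the offset by
\[
-(\psi_1+\psi_1\psi_2)<-1.7,
\]
where $\psi_1,\psi_2$ belong to its two nodes. Choose the number of cells, its parity and the final fraction so that the signal has offset $-s\mu B_{lk}x_k$. These choices do not depend on $\mu$ or $\varphi$. Then take $\mu$ so small that $K\mu<d/2$ for all chains and $\mu<d/100$.

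The registers of stage $i$ are empty by time $3d$. Until then each class brings $O(d)$ fluid into a chain, and afterwards its rate is $O(d)$. A cell node carries at most three streams, and a class visits at most three cell nodes. By Lemma~\ref{drain}, all cells are empty by time $O(d)$, \emph{however long the chains are}. Choose $d$ so that this is well before $T''_i$. The total signal sent during $[T'_i,T'_{i+1}]$ then does not depend on $x$. Hence the amount sent after the start of the latch pulse, at time $d/2$, is a constant plus $s\mu B_{lk}x_k$.

Consider register $l$ of stage $i+1$. Let $P(\varphi)$ be its input minus its potential service between the start of the latch pulse and $T'_{i+1}$, when $x=0$. This interval has length $0.001+O(d)$. The collector formula gives
\[
P(\varphi)=P(0)+(0.099+d/2)\varphi,\qquad -0.0011H<P(0)<-0.0007H .
\]
For small $\mu$ we can choose $\varphi\in(0.006H,0.012H)$ with $P(\varphi)=s\mu b_l$. The latch pulse then overloads the register. At all other times in $[T'_i,T'_{i+1}]$ its input rate is below $H/2$. Its workload at $T'_{i+1}$ is therefore
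\[
s\mu\Big(b_l+\sum_kB_{lk}x_k\Big)^+ .
\]
Thus the ideal round applies the layer exactly.

If $i\equiv2$, node $m$ receives fluid at rate at least $1.9H$ while the last register serves its initial content, which takes time $\mu x_R/H$. Afterwards its input rate is below $1.1H$. So its largest workload lies between $cx_R\ell_i$ and $Kx_R\ell_i$.

These computations use only strict inequalities and the constancy of rates on the stated intervals. They remain valid on a neighborhood $U$ of the constructed parameter $\theta^0$, with coefficients continuous in $\theta$. This defines $\Phi^\theta_i$. A zero weight has no chain, so it remains zero. Now raise the load of one latch class, and lower by the same amount those of its private class and of its companion in the latch collector. This changes one bias affinely. It leaves the clock, the collector times and all shares $\pi^\pm$ unchanged. This proves (i).

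\subsection{Errors in the clock}

An \emph{error} is the absolute difference between an actual and a fluid workload, or between cumulative flows counted from time $0$. Merge classes that have the same route within the clock. There remain $O(1)$ classes and nodes, whatever the layers are. Initial contents, sources and links introduce errors of at most $K\Delta$. Let $e_i$ be the largest error up to $T_i$ in the outputs of the three nodes $Z$, with $T_{-1}=0$.

Fix $i\ge-1$, and let $e$ be the largest error up to $T_{i+1}$ in the output of $Z$ in stage $i+1$. Cut the clock at this output. What remains is feed-forward, so Lemma~\ref{lip} bounds every clock error up to $T_{i+1}$ by $c_2e+K\Delta$. Here $c_2\ge1$ is absolute and does not depend on $\eps$.

In the fluid solution, the clock nodes of stage $i+1$ are empty on $[T_i,T_{i+1}]$. Their actual workloads there are thus at most $c_2e+K\Delta$. The new clock stream of this stage crosses at most four of them, each of capacity at least $\eps/2$. On this interval it is therefore delayed by at most $D=8c_2e/\eps+K\Delta$. Its output at time $t$ is at least its input at $t-D$ if $t\ge T_i+D$, and at least its output at $T_i$ otherwise. It is at most its input at $t$ plus its initial content. Since the load of the stream is at most $2\eps^2$,
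\[
e\le e_i+2\eps^2D+K\Delta\le e_i+16c_2\eps e+K\Delta .
\]
Take $\eps\le1/(32c_2)$. Then $e_{i+1}\le2c_2e_i+K\Delta$. Put $c_0=4c_2$. By induction and Lemma~\ref{lip}, all errors in the clock and in the collectors are at most $KE_i$ up to time $T_{i+2}$.

\subsection{Errors in the registers}

Assume $E=E_i\le c\ell_i$ and $x_0,\dots,x_i\in[0,4]^R$, and consider times up to $T'_{i+1}$. We must show that no error other than that in $x_i$ is carried from round to round. The numerical bounds below are written for $\theta^0$ and have room to spare on $U$.

\emph{Registers.} The signals to a register have rate at most $H/5$, and its other inputs are within $KE$ of their fluid values. So a register of stage $k$ has workload at most $KE$ from $T'_k+3d\ell_k$ until its next latch pulse, for $k\le i$. The same bound holds before the first latch or power pulse that the register receives. This last fact needs no assumption on the $x_k$, and gives $|x_0|\le KE_0/\ell_0$.

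\emph{Cells.} Outside the intervals $[T'_k,T'_k+3d\ell_k]$ of its own stage, each flow entering a chain has envelope $(O(d),KE)$. For power classes coming from the collector this is immediate. For a read class, consider the fluid that leaves its register in an interval of length $t$. Its volume is at most $Ht$. The latch and private classes together arrive at rate at least $H/100$, up to an error $KE$. So this fluid arrived in an interval of length at most $100t+KE$. At most $KE$ of it arrived during a power pulse, by the previous paragraph. It therefore contains at most $O(d)t+KE$ of the read class.

Inside each of the excluded intervals, a class brings at most $O(d)\ell_k+KE$ into the chain. Apply Lemma~\ref{drain} successively to the gaps between them. It shows that the cell workloads are at most $KE$ outside the intervals $[T'_k,T''_k]$ of their stage. The constant does not grow with $k$, because the second bound of that lemma does not involve $b_0$.

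\emph{Node $m$.} Outside the power pulses of stage $2$, its input has envelope $(1.1H,KE)$. A pulse adds at most $O(d)H\ell_k+KE$. Hence $W^m\le KE$ before the first pulse and at the start of each pulse. Between pulses, $W^m$ exceeds its value at the end of the preceding pulse by at most $KE$.

\emph{One round.} By the bound for the cells of stage $i-1$, the inputs to the registers of stage $i$ on $(T_i,T'_i)$ are within $KE$ of constant-rate flows. Their contents at $T'_i$, class by class and in order of arrival, are thus within $KE$ of those of the ideal round from $x_i$. By the preceding paragraphs, the other initial contents, and the inputs on $[T'_i,T'_{i+1}]$, are also within $KE$ of the ideal ones. The registers and cells of stage $i$, the registers of stage $i+1$, and $m$ when $i\equiv2$, form a fixed feed-forward network. Lemma~\ref{lip} now gives the first bound in (\ref{track}). Together with the bounds for node $m$ it gives (\ref{alarm}). The bounds above also show that every workload is at most $K\ell_i$ at time $T'_i$. This proves (ii).

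For (iii), place the probe session in $(T''_5,T_6)$. Its rate is below $H/50$, so the input rate of its register stays below $H/2$ on that interval. The bounds for registers, cells and $m$ are unaffected. The session ends before $T_6$, so it does not alter the mixture present at $T'_6$. Include it in the ideal round number $5$. It adds its volume $ry$ to the net input of the first register of stage $0$, where $r$ is its rate. This raises the first bias by $ry/(\mu\ell_6)=c'y/L$. \qed

\end{document}
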